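# Hidden Convexity of CVaR Optimization in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to control risk in a Markov decision process (MDP) is to minimize the expected discounted cost under a bound on its conditional value-at-risk (CVaR). This problem is nonconvex, randomizing between policies does not make it convex, and its Lagrangian algorithms have only local guarantees. In this paper, we show that the problem is convex up to an error that does not grow with the horizon. We first prove that, in any finite MDP with mixing time $\tau$, a weighted average of the *random losses* of several policies is dominated, under a suitable coupling, by the loss of a single policy. The error has an exponential tail at scale $\tau$, whatever the discount factor and the size of the MDP. It follows that Lagrangian relaxation is exact up to $O(\tau)$ in the objective and $O(\tau\log\frac{e}{1-\alpha})$ in the constraints, for any number of CVaR constraints. A similar bound holds for general law-invariant coherent risk measures. We then derive global guarantees for stationary points and for a local search algorithm. Finally, we show by examples that the error is sharp in order, and that the result fails for stationary policies and without discounting.

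## 1 Introduction

An MDP with constraints on expected costs has no duality gap [1, 18]. The reason is that tossing a coin between two policies averages their expected costs. This argument breaks down for a CVaR constraint. CVaR is convex in the random loss, but it is *concave* in the distribution of the loss. A coin toss between two feasible policies can therefore be infeasible.

Chow and Ghavamzadeh [6] applied Lagrangian relaxation to the mean-CVaR problem and designed algorithms that seek a local saddle point (see also [7]). Their work leaves two questions open. Does the relaxation have the same value as the original problem? Is a local solution close to a global one?

Lee et al. [16] point out that no meaningful relation between this problem and its relaxation has been shown. They prove a duality theorem for a different, per-stage notion of risk, with the value-at-risk (VaR) parameters held fixed. The known global methods augment the state and search over the VaR parameters [3]. Kim et al. [15] do this for spectral risk constraints. Since the outer problem is not known to be convex, they maintain a distribution over a parameter set whose size is exponential in the number of VaR parameters. Convexity or strong duality is available when the control problem is convex to begin with [13, 17], and in certain static atomless models [14]. These results do not cover an MDP with finitely many actions.

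In this paper, we answer both questions under the ergodicity assumption made in [6]. Our main theorem says that a controller can average the random losses of several policies, as an investor would by holding a portfolio, although it runs only one trajectory. With $T=1/(1-\gamma)$, the losses are of order $T$ and the trade-off between mean and CVaR takes place at scale $\sqrt T$. Our error is independent of $T$. From this we obtain a horizon-free bound on the duality gap, a bound on the global suboptimality of stationary points, and an alternating algorithm with error $O(T^{1/3})$ for any number of constraints. For one CVaR constraint, a second argument gives a horizon-free duality bound in every communicating MDP, even if the objective and the constraint use different costs.

The closest ideas that we know are the Shapley–Folkman bounds for separable programs [2] and the use of discounting to average deterministic payoffs in repeated games [9, 20]. In comparison to those results, we must average the fluctuations of the losses as well as their means, and the policies may depend on the whole history.

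## 2 Preliminaries

An MDP has finite state and action spaces $\mathcal X$ and $\mathcal A$, an initial state $x^0$, and a discount factor $\gamma\in(0,1)$. We write $T=1/(1-\gamma)$. Action $a$ at state $x$ produces a cost and a next state $(C,x')$ with joint law $P(\cdot|x,a)$. The cost lies in $[0,1]$ and may be discrete or continuous. Other bounded costs are covered by rescaling.

A policy $\mu$ may be randomized and history-dependent. Its loss is $D^\mu=\sum_{k\ge0}\gamma^kC_k$. We put $V^\mu=\mathbb E[D^\mu]$ and $V^*=\min_\mu V^\mu$. Except in Section 5.4, we assume the following for an integer $\tau\ge1$.

**(A)** *For every deterministic stationary policy $f$, any two rows of the $\tau$-step transition matrix $P_f^\tau$ are at total variation distance at most $1/2$.*

Such a $\tau$ exists whenever every stationary policy induces an irreducible and aperiodic chain, as in Assumption (A2) of [6].

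For a bounded random variable $Z$ and $\alpha\in(0,1)$, Rockafellar and Uryasev [19] proved that

$$\mathrm{CVaR}_\alpha(Z)=\min_{\nu}H_\alpha(Z,\nu),\qquad H_\alpha(Z,\nu)=\nu+\frac{\mathbb E[(Z-\nu)^+]}{1-\alpha},\tag{1}$$

and that $\nu=\mathrm{VaR}_\alpha(Z)$ is a minimizer.

A functional $\rho$ on bounded random variables is a *law-invariant coherent risk measure* if it depends only on the law and is monotone, subadditive, positively homogeneous and translation equivariant. Let $\mathbf e$ be a standard exponential variable, and define

$$\rho(\mathbf e)=\sup_n\rho(\min\{\mathbf e,n\}),\qquad K(\rho)=\tau\big(6+24\rho(\mathbf e)\big).$$

In particular, $K(\mathbb E)=30\tau$ and $K(\mathrm{CVaR}_\alpha)=\tau\big(30+24\log\frac1{1-\alpha}\big)$.

## 3 CVaR Optimization in MDPs and Its Duality Gap

Given confidence levels $\alpha_j$ and tolerances $\beta_j$, we consider

$$\mathrm{OPT}(\beta)=\inf\big\{V^\mu:\ \mathrm{CVaR}_{\alpha_j}(D^\mu)\le\beta_j,\ j=1,\dots,m\big\}.\tag{2}$$

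The problem of [6] has $m=1$. Its Lagrangian relaxation is

$$\mathrm{DUAL}(\beta)=\sup_{\lambda\ge0}\inf_{\mu,\nu}L(\mu,\nu,\lambda),\qquad L(\mu,\nu,\lambda)=V^\mu+\sum_j\lambda_j\big(H_{\alpha_j}(D^\mu,\nu_j)-\beta_j\big).\tag{3}$$

Our main result makes no reference to a particular risk measure.

**Theorem 1 (Hidden convexity).** *Assume (A). Let $\mu_1,\dots,\mu_n$ be policies and let $p$ be a probability vector. There are a policy $\mu$ and a coupling of the $n+1$ trajectories such that*

$$\mathbb P\Big(D^\mu>\sum_{i=1}^np_iD^{\mu_i}+\tau(5+24t)\Big)\le e^{-t}\qquad\text{for all }t\ge0.$$

To state the consequences in general, let $\rho_0,\dots,\rho_m$ be law-invariant coherent risk measures with $K_j=K(\rho_j)<\infty$. Replace the objective in (2) by $\rho_0(D^\mu)$ and the constraints by $\rho_j(D^\mu)\le\beta_j$, and let

$$\mathrm{DUAL}(\beta)=\sup_{\lambda\ge0}\inf_\mu\Big\{\rho_0(D^\mu)+\sum_j\lambda_j\big(\rho_j(D^\mu)-\beta_j\big)\Big\}.$$

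By (1), this agrees with (3) in the mean-CVaR case.

**Corollary 2 (Duality gap).** *Assume (A).*

*(i) The policy of Theorem 1 satisfies $\rho(D^\mu)\le\sum_ip_i\rho(D^{\mu_i})+K(\rho)$ simultaneously for all law-invariant coherent $\rho$.*

*(ii) For every $\beta$,*

$$\mathrm{OPT}(\beta_1+K_1,\dots,\beta_m+K_m)-K_0\ \le\ \mathrm{DUAL}(\beta)\ \le\ \mathrm{OPT}(\beta).$$

*(iii) Let $K=\max_{j\ge1}K_j$. If a policy $\bar\mu$ satisfies every constraint with slack at least $\zeta\ge K$, then*

$$\mathrm{OPT}(\beta)-\mathrm{DUAL}(\beta)\le K_0+\frac K\zeta\big(\rho_0(D^{\bar\mu})-\mathrm{DUAL}(\beta)\big).$$

*Proof.* See Appendix A for both results. ∎

For comparison, the loss of a risk-neutral optimal policy has standard deviation $O(\tau\sqrt T)$ (Appendix A.1). For fixed $\alpha$, concentration alone therefore gives (ii) with an error of order $\sqrt T$. That is the width of the whole mean-CVaR frontier (Section 6), so such a bound says nothing about the trade-off.

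## 4 A Coupling Algorithm for Averaging Policies

In this section, we construct the policy of Theorem 1. We run $n+1$ copies of the MDP. Copy $0$ will follow the new policy, and copy $i\ge1$ follows $\mu_i$. The copies advance at different speeds. After $k_i$ transitions of copy $i$, their signed *stakes* are $w_0=\gamma^{k_0}$ and $w_i=-p_i\gamma^{k_i}$.

We reveal the pending transitions gradually, so that all the copies receive the same news about their future costs. This news affects $D^\mu-\sum_ip_iD^{\mu_i}$ only through the imbalance $\sum_iw_i$. Copy $0$ responds to the imbalance by becoming risk-averse when its stake is too large and risk-seeking when it is too small.

Round the costs down to multiples of $(1-\gamma)/10$. An *outcome* $o=(c,x')$ consists of a rounded cost and a next state. There are finitely many outcomes, and we denote their law by $\hat P(\cdot|x,a)$. For a distribution $q$ on outcomes, let $\mathcal E_u^q[Y]=u^{-1}\log\mathbb E_q[e^{uY}]$, with $\mathcal E_0^q=\mathbb E_q$. Define $W_u$, $Y_u$ and $F_u$ by

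$$W_u(x)=\min_aF_u\big(\hat P(\cdot|x,a)\big),\qquad F_u(q)=\mathcal E_u^q[Y_u],\qquad Y_u(c,x')=c+\gamma W_u(x').\tag{4}$$

This is the entropic recursion of Hansen and Sargent [11]. It is a $\gamma$-contraction, so $W_u$ is unique and $0\le W_u\le T$. Fix $\eta=1/(24\tau)$ and an integer $N$ with $\gamma^{N-1}\le(1-\gamma)/10$.

> **Algorithm 1: Coupling of the trajectories**
>
> **Input:** policies $\mu_1,\dots,\mu_n$ and weights $p$.
>
> **Action selection at state $x$:** copy $0$ takes a minimizer $a$ in (4) for the current $u$. Copy $i\ge1$ draws $a$ from $\mu_i$ given its own history. The copy then sets its pending distribution to $q_i=\hat P(\cdot|x,a)$.
>
> **Initialization:** $w_0=1$, $w_i=-p_i$, $u=0$. Every copy is active and selects an action at $x^0$.
>
> **While** some copy is active, perform one of the following rounds.
>
> **Commit.** If $Y_u$ is constant on the support of $q_i$ for some active $i$, take the first such $i$.
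> 1. Draw an outcome from $q_i$. Draw the exact cost from its conditional law given the state, action and outcome. Append the transition to copy $i$.
> 2. If this was its $N$-th transition, retire the copy and set $w_i=0$. Otherwise set $w_i\leftarrow\gamma w_i$.
> 3. Set $u\leftarrow\eta\sum_jw_j$.
> 4. If copy $i$ is still active, it selects its next action.
>
> **Common move.** Otherwise, for every active $i$ choose outcomes $o_i^\pm$ in the support of $q_i$ with $Y_u(o_i^+)>Y_u(o_i^-)$, and put
> $$d_i=\frac{u\,e^{uF_u(q_i)}}{e^{uY_u(o_i^+)}-e^{uY_u(o_i^-)}}\,\big(\delta_{o_i^+}-\delta_{o_i^-}\big).$$
> At $u=0$ the fraction is $1/(Y_0(o_i^+)-Y_0(o_i^-))$. Let $[z^-,z^+]$ be the set of $z$ for which every $q_i+zd_i$ is a probability vector. Draw $z\in\{z^-,z^+\}$ with mean zero, and set $q_i\leftarrow q_i+zd_i$ for all active $i$.
>
> **Finally,** continue the copies independently, copy $i\ge1$ with $\mu_i$ and copy $0$ with any fixed policy.

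The common move adapts the step used in dependent rounding [10]. Making a price proportional to an imbalance is an idea familiar from approachability [5].

The choice $u=\eta\sum_iw_i$ produces an exact cancellation. A common move increases every $F_u(q_i)$ by the same amount, $u^{-1}\log(1+uz)$. It therefore increases $\eta\sum_iw_iF_u(q_i)$ by $\log(1+uz)$, the logarithm of a variable with mean one. The main remaining error comes from changes in $u$. Every stake moves monotonically to zero, so the total variation of $u$ is at most $2\eta$, however long the horizon is.

## 5 From Local to Global Optimality

We return to problem (2). In Sections 5.1–5.3, $K=\max_jK(\mathrm{CVaR}_{\alpha_j})$. Let $U$ be uniform on $[0,1]$ and independent of everything else. For a smoothing width $h\ge0$, write

$$H_j^h(\mu,\nu)=H_{\alpha_j}(D^\mu+hU,\nu_j).$$

The proofs for this section are in Appendix B.

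### 5.1 Convexity w.r.t. the VaR Parameters

**Lemma 3.** *Let $b_j=\tau(5+24\log\frac1{1-\alpha_j})$. For any pairs $(\mu,\nu)$ and $(\mu',\nu')$ and any $p\in[0,1]$, there is a policy $\mu''$ with $V^{\mu''}\le pV^{\mu'}+(1-p)V^\mu+K$ and, for all $j$,*

$$H_j^h\big(\mu'',\,p\nu'+(1-p)\nu+b\big)\le pH_j^h(\mu',\nu')+(1-p)H_j^h(\mu,\nu)+K.$$

In particular, the outer objective $g(\nu,\lambda)=\inf_\mu L(\mu,\nu,\lambda)$ is convex in $\nu$ up to the shift $b$ and an error $(1+\|\lambda\|_1)K$.

### 5.2 Stationary Points of the Lagrangian

We call $(\mu,\nu,\lambda)$, with $\lambda\ge0$, an *$\varepsilon$-stationary point* if the following hold:

1. $L(\mu,\nu,\lambda)\le g(\nu,\lambda)+\varepsilon$.
2. Each $\nu_j$ minimizes $H_{\alpha_j}(D^\mu,\cdot)$.
3. The policy $\mu$ is feasible, and $\lambda_j=0$ for every inactive constraint.

These are the conditions sought by the three updates of [6] when the policy class is unrestricted. Condition 1 is a risk-neutral problem on the augmented MDP. For fixed $\nu$ and $\lambda$, the function $L$ is affine in the law of the trajectory, so a local minimum over laws is global.

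**Theorem 4.** *Let $R=\max_j(\beta_j-V^*)/\alpha_j$. Every $\varepsilon$-stationary point satisfies, for all $t\ge4K$,*

$$V^\mu-\mathrm{OPT}(\beta)\le\Big(2+\frac{4R}t\Big)\Big(\varepsilon+(1+\|\lambda\|_1)K+t\sum_j\lambda_j\frac{\mathbb P(|D^\mu-\nu_j|\le t)}{1-\alpha_j}\Big).$$

Suppose that $\tau$, the levels, $\varepsilon$ and $\|\lambda\|_1$ stay fixed and that $R=O(\sqrt T)$. Suppose also that the loss is spread out near its VaR, in the sense that $\mathbb P(|D^\mu-\nu_j|\le T^{1/4})=O(T^{-1/4})$. Then $t=T^{1/4}$ gives suboptimality $O(T^{1/4})$, a vanishing fraction of the scale $\sqrt T$.

### 5.3 An Alternating Algorithm

Smoothing removes the need for any condition on the loss distribution. Let $\beta_0$ be a target for the mean, assume $\beta_0,\dots,\beta_m\ge V^*$, and let $\mu^*$ be a risk-neutral optimal policy. Put

$$a=\min_j\min\{\alpha_j,1-\alpha_j\},\qquad r=\max_{1\le j\le m}\max\Big\{\beta_j-V^*,\ \mathrm{CVaR}_{\alpha_j}(D^{\mu^*})-V^*,\ \frac Ka\Big\},$$

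and $h=(K/a)^{1/3}r^{2/3}$. The largest violation of a target is measured by

$$\Phi(\mu,\nu)=\max\Big\{V^\mu-\beta_0,\ \max_j\big(H_j^h(\mu,\nu)-\beta_j\big)\Big\}.$$

> **Algorithm 2: Alternating minimization**
>
> **Initialization:** $\mu=\mu^*$. Then repeat the following.
>
> **$\nu$ update:** set $\nu_j=\mathrm{VaR}_{\alpha_j}(D^\mu+hU)$ for all $j$.
>
> **Policy update:** find $\mu^+$ that minimizes $\Phi(\cdot,\nu)$ to within $K$.
>
> **If** $\Phi(\mu^+,\nu)>\Phi(\mu,\nu)-K$, **return** $\mu$. Otherwise set $\mu\leftarrow\mu^+$.

The policy update involves only expectations. It is an ordinary constrained MDP on the state augmented by time and accumulated cost.

**Theorem 5.** *Algorithm 2 stops after at most $1+3r/K$ iterations. If some policy meets all $m+1$ targets, the returned policy meets each of them to within $\delta=123h/a$.*

For fixed $\tau$ and $a$ and for $r=O(\sqrt T)$, this is an error of $O(T^{1/3})$ after $O(\sqrt T)$ iterations. Neither bound depends on $m$. If (2) is feasible, bisection over $\beta_0\in[V^*,V^*+r]$ gives a policy with mean at most $\mathrm{OPT}(\beta)+2\delta$ that violates each constraint by at most $\delta$.

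### 5.4 An Alternative Approach for Communicating MDPs

For one constraint we can drop (A). We can also allow the objective to use a second cost $\tilde C\in[0,1]$, as in [7]. In this subsection $V^\mu=\mathbb E[\tilde D^\mu]$, where $\tilde D^\mu=\sum_k\gamma^k\tilde C_k$, while the constraint remains on $D^\mu$.

**Theorem 6.** *Let $m=1$. Suppose that, for an integer $\Delta\ge1$, every state can be reached from every other state in expected time at most $\Delta$ under some policy. Then, for every $\gamma$ and $\beta$,*

$$\mathrm{OPT}(\beta+K')-K'\le\mathrm{DUAL}(\beta)\le\mathrm{OPT}(\beta),\qquad K'=2\Delta\Big(4+\log_2\frac1{1-\alpha}\Big).$$

The proof uses the fact that the remaining budget is one-dimensional, so two budget paths cannot cross without coming close. It is inspired by Hobson's coupling proof of the convexity of option prices [12].

## 6 Examples

Three examples show the limits of these results. The calculations are in Appendix C.

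**Stationary policies have a gap of order $\sqrt T$.** Take one state, so that $\tau=1$, with a risky action and a slightly more expensive safe action. For a suitable $\beta$, the duality gap over stationary policies is $\Omega(\sqrt T)$, even if the constraint is relaxed by a small multiple of $\sqrt T$. Corollary 2 thus fails for the policy class of the trajectory-based algorithm in [6]. In the same MDP, the frontier over all policies extends over $\Omega(\sqrt T)$ in both coordinates.

**The error is sharp in order.** For every odd $\tau\ge7$ and every $\alpha$ with $\log\frac1{1-\alpha}\ge16$, there is an MDP satisfying (A) such that, for all $\gamma$ close to one and a suitable $\beta$,

$$\mathrm{OPT}\Big(\beta+\frac\tau{20}\log\frac1{1-\alpha}\Big)\ge\mathrm{DUAL}(\beta)+\frac\tau{20}.$$

The two error terms of Corollary 2(ii) therefore cannot both be reduced by more than a constant factor.

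**Discounting is necessary.** For the undiscounted sum of $N$ costs, Theorem 1 is false even with one state and an error of $o(\sqrt N)$.

## 7 Conclusions and Future Work

We proved that the losses attainable in a mixing discounted MDP are closed under averaging, up to domination and an error of the order of the mixing time. This justifies Lagrangian relaxation for CVaR and other coherent risk constraints, and it gives global guarantees for local methods. The bounds are informative when the loss accumulates over many mixing times. They say little about terminating problems such as optimal stopping, where $\tau$ is comparable to the length of an episode.

Three questions remain. **1)** We analyzed stationary points and a planning algorithm, and did not prove convergence of the sample-based iterations of [6]. **2)** We do not know whether Theorem 1 holds in all communicating MDPs. **3)** It would be useful to bring the error of Algorithm 2 down to the horizon-free level of Corollary 2.

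## A Technical Details of the Coupling Algorithm

### A.1 Derivatives w.r.t. the Risk Parameter

A dot denotes differentiation in $u$, and $\mathrm{sp}(W)=\max W-\min W$. Span bounds for related entropic problems appear in [4]. We also need bounds on the derivative.

**Lemma 7.** *For every state $x$ and distribution $q$ on outcomes, $W_u(x)$ and $F_u(q)$ are Lipschitz in $u\in[-\eta,\eta]$. For almost every such $u$,*

$$(1-\gamma)|\dot W_u(x)|\le7\tau^2,\qquad|\dot W_u(x)-\dot W_u(x^0)|\le17\tau^2,\qquad|\dot F_u(q)-\dot W_u(x^0)|\le24\tau^2.$$

*Proof.* Let $Z$ take values in an interval of length $\ell$, and let $\psi(v)=\log\mathbb E[e^{vZ}]$. Since $\psi''$ is a variance, $0\le\psi''\le\ell^2/4$. Hence $\mathcal E_u[Z]-\mathbb E[Z]$ lies between $0$ and $u\ell^2/8$, and

$$0\le\frac{u\psi'(u)-\psi(u)}{u^2}=\frac1{u^2}\int_0^uv\psi''(v)\,dv\le\frac{\ell^2}8.\tag{5}$$

Fix a deterministic stationary policy $f$, and let $W=W_u^f$ solve (4) with $a=f(x)$. The Jacobian of the right-hand side in $W$ is $\gamma$ times a stochastic matrix. By the implicit function theorem, $W$ is smooth in $u$.

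**Step 1 (Span).** Along a trajectory of $f$, put $\xi_k=c_k+\gamma W(x_{k+1})-W(x_k)$ and

$$Z=\sum_{k<\tau}\xi_k=W(x_\tau)-W(x_0)+\sum_{k<\tau}\big(c_k-(1-\gamma)W(x_{k+1})\big).$$

The last sum lies in $[-\tau,\tau]$. Conditionally on the past, $\mathcal E_u[\xi_k]=0$. Thus $\mathcal E_u[Z]=0$ for every initial state $x_0$, and so $|W(x_0)-\mathcal E_u[W(x_\tau)]|\le\tau$.

Let $s=\mathrm{sp}(W)$. Comparing two initial states and using (A) gives

$$s\le2\tau+s/2+|u|s^2/8.$$

At $u=0$ this yields $s\le4\tau$. For $|u|\le\eta$ it excludes $s=5\tau$. By continuity, $s<5\tau$ on $[-\eta,\eta]$. Consequently $|Z|\le6\tau$, and for fixed $x_0$ the variable $Z$ ranges over an interval of length at most $7\tau$.

**Step 2 (The tilted chain).** Reweight each transition by $e^{u\xi_k}$, which has conditional mean one. Let $\tilde P$ be the resulting transition matrix and $\tilde{\mathbb E}$ its expectation. The likelihood ratio over $\tau$ steps is $e^{uZ}\ge e^{-1/4}\ge3/4$. By (A), any two rows of $\tilde P^\tau$ have common mass at least $3/8$. Therefore $\tilde P^\tau$ contracts the span by a factor $5/8$.

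**Step 3 (The derivative).** Let $u\ne0$. Differentiating $\mathbb E_x[e^{u\xi_0}]=1$ gives

$$\dot W=\phi+\gamma\tilde P\dot W,\qquad\phi(x)=\tilde{\mathbb E}_x[\xi_0]/u.$$

Here $\phi\ge0$, because $u^2\phi(x)$ is a relative entropy. Apply (5) to $Z$, for which $\psi(u)=0$ and $\psi'(u)=\tilde{\mathbb E}[Z]$. This gives

$$0\le B:=\sum_{k<\tau}\gamma^k\tilde P^k\phi\le\frac{\tilde{\mathbb E}[Z]}u\le\frac{49}8\tau^2.$$

Since $\dot W=\sum_{j\ge0}\gamma^{j\tau}\tilde P^{j\tau}B$, we obtain $0\le(1-\gamma)\dot W\le7\tau^2$ and $\mathrm{sp}(\dot W)\le\frac{49}8\cdot\frac83\tau^2\le17\tau^2$.

**Step 4 (The optimal value).** We have $W_u=\min_fW_u^f$, and for each $u$ one policy $f$ attains the minimum at all states. Thus $W_u$ is Lipschitz and $\mathrm{sp}(W_u)<5\tau$. The finitely many sets $\{u:W_u=W_u^f\}$ cover $[-\eta,\eta]$, and $\dot W_u=\dot W_u^f$ almost everywhere on each of them. This proves the first two bounds.

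The range of $Y_u$ has length at most $6\tau$. By the chain rule and (5), $\dot F_u(q)$ is the sum of a number in $[0,4.5\tau^2]$ and $\gamma$ times a weighted average of the entries of $\dot W_u$. Hence $\dot F_u(q)-\dot W_u(x^0)\in[-24\tau^2,21.5\tau^2]$. ∎

At $u=0$, Step 1 also applies to the unrounded costs. Under a deterministic stationary optimal policy, $D-V^*$ is therefore a sum of martingale differences bounded by $O(\tau\gamma^k)$. This gives the standard deviation $O(\tau\sqrt T)$ quoted in Section 3.

### A.2 Proof of Theorem 1

**Step 1 (The algorithm is well defined).** The sum $\sum_iw_i$ is a difference of two numbers in $[0,1]$, so $|u|\le\eta$.

In a common move, each $d_i$ transfers mass between two outcomes of positive probability. Thus $-\infty<z^-<0<z^+<\infty$, and a mean-zero draw exists. At either endpoint some support loses a point, and no support gains one. There are $(n+1)N$ commits and finitely many outcomes, so the number of rounds has a deterministic bound.

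**Step 2 (The marginals).** From an action selection by copy $i$ until its next commit, $q_i$ is a martingale. Indeed, common moves have mean zero, and commits by other copies leave $q_i$ unchanged. The outcome is drawn from the last value of $q_i$. By optional stopping, its conditional law given everything up to the action selection is $\hat P(\cdot|x,a)$. The exact cost and the next state then have conditional law $P(\cdot|x,a)$.

It follows that copy $i\ge1$ has the trajectory law of $\mu_i$. Define $\mu$ as the conditional law of the next action of copy $0$ given that copy's own history. By induction on time, copy $0$ has the trajectory law of $\mu$.

**Step 3 (A potential).** Let $A_i$ be the discounted sum of the rounded costs committed by copy $i$. Define

$$\Psi=A_0-\sum_{i\ge1}p_iA_i+\sum_{i\text{ active}}w_iF_u(q_i)-\frac1\eta\int_0^uv\,\dot W_v(x^0)\,dv.$$

For a copy that is at $x$ and has not yet selected its action, we use $W_u(x)$ in place of $F_u(q_i)$. Before the first selections, $\Psi=W_0(x^0)\sum_iw_i=0$. We now examine each operation.

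*Action selection.* The value $W_u(x)$ is replaced by $F_u(\hat P(\cdot|x,a))\ge W_u(x)$, with equality for copy $0$. The other stakes are nonpositive, so $\Psi$ does not increase.

*Common move.* Let $u\ne0$. By the definition of $d_i$,

$$e^{uF_u(q_i+zd_i)}=e^{uF_u(q_i)}(1+uz).$$

In particular $1+uz>0$. The change in $\Psi$ is

$$\Big(\sum_iw_i\Big)\frac{\log(1+uz)}u=\frac{\log(1+uz)}\eta.$$

If $u=0$, each $F_0(q_i)$ changes by $z$ and $\sum_iw_i=0$. The change in $\Psi$ is then zero, which again equals $\eta^{-1}\log(1+uz)$.

*Recording an outcome.* Since $Y_u$ is constant on the support of $q_i$, we have $w_iF_u(q_i)=w_ic+\gamma w_iW_u(x')$. The first term enters the signed sum of the $A_i$, and the second is the new contribution of copy $i$. So $\Psi$ does not change.

*Retirement.* The second term above is dropped. This does not increase $\Psi$ for $i=0$, and increases it by at most $p_i\gamma^NT$ for $i\ge1$. The total increase is at most $1/10$.

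*Update of $u$.* Suppose the commit changed one stake by $\sigma$. By the choice of $N$, we have $|\sigma|\le1-\gamma$, also at a retirement. Let $w$ denote the new stakes and put $e=\sum_jw_j$. Move the parameter $v$ continuously from $\eta(e-\sigma)$ to $\eta e$. Almost everywhere,

$$\frac{d\Psi}{dv}=\sum_{j\text{ active}}w_j\big(\dot F_v(q_j)-\dot W_v(x^0)\big)+\Big(e-\frac v\eta\Big)\dot W_v(x^0),$$

with $\dot W_v(x')$ in place of $\dot F_v(q_i)$ for the copy that has just committed. We have $\sum_j|w_j|\le2$ and $|e-v/\eta|\le1-\gamma$. Lemma 7 bounds the derivative in absolute value by $48\tau^2+7\tau^2=55\tau^2$.

Thus $\Psi$ increases by at most $55\tau^2\eta|\sigma|$. The stakes move monotonically to zero, so the values $|\sigma|$ sum to $2$. The total increase is at most $110\tau^2\eta<4.6\tau$.

**Step 4 (The tail bound).** Let $M$ be the product of the factors $1+uz$ over all common moves. Each factor has conditional mean one and their number is bounded, so $\mathbb E[M]=1$. When all the copies have retired, $u=0$ and Step 3 gives

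$$A_0-\sum_ip_iA_i\le4.6\tau+0.1+24\tau\log M.$$

Rounding and the costs after time $N$ each contribute at most $0.1$ to a loss. Hence $D^\mu\le A_0+0.2$ and $D^{\mu_i}\ge A_i$. It follows that

$$D^\mu-\sum_ip_iD^{\mu_i}\le5\tau+24\tau\log M.$$

Markov's inequality gives $\mathbb P(M>e^t)\le e^{-t}$. ∎

### A.3 Proof of Corollary 2

We use a standard separation argument.

**Lemma 8.** *Let $\mathcal S\subset\mathbb R^{1+m}$ be nonempty and bounded. Suppose that $\inf_{s\in\mathcal S}(s_0+\sum_j\lambda_js_j)\le y_0+\sum_j\lambda_jy_j$ for all $\lambda\ge0$. Then for each $\epsilon>0$, some point of the convex hull of $\mathcal S$ is at most $y+\epsilon\mathbf 1$ in every coordinate.*

*Proof.* Otherwise $y$ lies outside the closed convex set $\overline{\mathrm{conv}}\,\mathcal S+\mathbb R_+^{1+m}$, and a nonnegative vector separates them strictly. Since $\mathcal S$ is bounded, we can increase the zeroth coordinate of this vector slightly and keep strict separation. Dividing by that coordinate contradicts the hypothesis. ∎

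**(i)** Let $E=D^\mu-\sum_ip_iD^{\mu_i}$ under the coupling of Theorem 1. This variable is bounded and is stochastically dominated by $5\tau+24\tau\mathbf e$. Thus $\rho(E)\le K(\rho)-\tau$, and coherence gives the slightly stronger inequality

$$\rho(D^\mu)\le\sum_ip_i\rho(D^{\mu_i})+K(\rho)-\tau.\tag{6}$$

**(ii)** The upper bound is weak duality. For the lower bound we may assume $\mathrm{DUAL}(\beta)<\infty$. Apply Lemma 8 to the vectors $(\rho_j(D^\mu))_{j=0}^m$, with $y=(\mathrm{DUAL}(\beta),\beta)$ and $\epsilon=\tau$. We obtain policies and weights whose average risk vector is at most $y+\tau\mathbf 1$. Now apply (6).

**(iii)** Add $\bar\mu$ to this family with weight $K/\zeta$, and scale the other weights by $1-K/\zeta$. By (6), the resulting policy satisfies $\rho_j\le\beta_j+\tau-K+K_j-\tau\le\beta_j$ for $j\ge1$. Inequality (6) for $\rho_0$ gives the claim. ∎

## B Technical Details of the Global Guarantees

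### B.1 Proof of Lemma 3

Apply Theorem 1 with weights $p$ and $1-p$, and let $E=D^{\mu''}-pD^{\mu'}-(1-p)D^\mu$. The bound on the mean follows from (6). Integrating the tail bound gives $\mathbb E[(E-b_j)^+]\le24\tau(1-\alpha_j)$. Moreover,

$$\big(D^{\mu''}+hU-p\nu_j'-(1-p)\nu_j-b_j\big)^+\le p(D^{\mu'}+hU-\nu'_j)^++(1-p)(D^\mu+hU-\nu_j)^++(E-b_j)^+.$$

Take expectations and use $b_j+24\tau\le K$. ∎

### B.2 Proofs of Theorems 4 and 5

We first locate the VaR parameter. Since $H_\alpha(Z,\nu)\ge\max\{\nu,(\mathbb E[Z]-\alpha\nu)/(1-\alpha)\}$,

$$H_\alpha(Z,\nu)\le y\ \text{ and }\ \mathbb E[Z]\ge V^*\quad\Longrightarrow\quad y-\frac{y-V^*}\alpha\le\nu\le y.\tag{7}$$

The next lemma shows that a policy can move towards any other policy while $\nu$ stays fixed.

**Lemma 9.** *Suppose that each $\nu_j$ minimizes $H_{\alpha_j}(D^\mu+hU,\cdot)$ and that $\|\nu'-\nu\|_\infty\le R$. Let $t\ge4K$ and $p=(2+4R/t)^{-1}$. For every $\mu'$ there is a policy $\mu''$ with $V^{\mu''}\le pV^{\mu'}+(1-p)V^\mu+K$ and*

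$$H_j^h(\mu'',\nu)\le pH_j^h(\mu',\nu')+(1-p)H_j^h(\mu,\nu)+K+\omega_j,\qquad\omega_j=\frac{t\,\mathbb P(|D^\mu+hU-\nu_j|\le t)}{1-\alpha_j}.$$

*Proof.* Put $\hat\nu=\nu-(b+p(\nu'-\nu))/(1-p)$. Then $p\nu'+(1-p)\hat\nu+b=\nu$, and $\|\hat\nu-\nu\|_\infty\le2(K+pR)\le t$.

Let $Z=D^\mu+hU$. The derivative of $H_{\alpha_j}(Z,y)$ in $y$ is $1-\mathbb P(Z>y)/(1-\alpha_j)$ almost everywhere. Optimality of $\nu_j$ gives $\mathbb P(Z>\nu_j)\le1-\alpha_j\le\mathbb P(Z\ge\nu_j)$. So the derivative is at most $\omega_j/t$ in absolute value within distance $t$ of $\nu_j$. Hence $H_j^h(\mu,\hat\nu)\le H_j^h(\mu,\nu)+\omega_j$. Apply Lemma 3 to $(\mu,\hat\nu)$ and $(\mu',\nu')$. ∎

**Proof of Theorem 4.** Let $\mu'$ be feasible and let $\nu'$ be its vector of VaR values. By (7), $\|\nu'-\nu\|_\infty\le R$. We have $L(\mu,\nu,\lambda)=V^\mu$ and $L(\mu',\nu',\lambda)\le V^{\mu'}$. Lemma 9 with $h=0$ gives

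$$V^\mu-\varepsilon\le L(\mu'',\nu,\lambda)\le pV^{\mu'}+(1-p)V^\mu+K+\sum_j\lambda_j(K+\omega_j).$$

Rearrange, divide by $p$, and take the infimum over $\mu'$. ∎

**Proof of Theorem 5.** Note that $K/a\le h\le r$. After the first $\nu$ update, $\Phi\le r+h\le2r$. We always have $\Phi\ge V^*-\beta_1\ge-r$. A $\nu$ update does not increase $\Phi$, and an accepted policy update decreases it by at least $K$. This bounds the number of iterations.

Let $(\mu,\nu)$ be the final pair. By the stopping rule, $\Phi(\mu,\nu)\le\inf_{\mu''}\Phi(\mu'',\nu)+2K$. Let $\mu'$ meet all the targets, and let $\nu'$ be the vector of VaR values of $D^{\mu'}+hU$. Then $\Phi(\mu',\nu')\le h$. Both pairs satisfy $H_j^h\le V^*+3r$, so (7) gives $\|\nu'-\nu\|_\infty\le3r/a$.

Apply Lemma 9 with $R=3r/a$ and $t=4\sqrt{Kha}\ge4K$. The density of $D^\mu+hU$ is at most $1/h$, so $\omega_j\le2t^2/(ha)=32K$. Therefore

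$$\Phi(\mu,\nu)-2K\le ph+(1-p)\Phi(\mu,\nu)+33K.$$

Using $h^3=Kr^2/a$, $K\le ah$ and $a\le1/2$, we conclude that

$$\Phi(\mu,\nu)\le h+\frac{35K}p=h+70K+\frac{105h}a\le\frac{123h}a.$$

Finally, $\mathrm{CVaR}_{\alpha_j}(D^\mu)\le H_j^h(\mu,\nu)$ because $U\ge0$. ∎

### B.3 Proof of Theorem 6

For each target state, one stationary policy minimizes the expected hitting time $J$ from all starting states. Let $B=2\Delta\lceil\log_2\frac1{1-\alpha}\rceil$. Markov's inequality on successive blocks of length $2\Delta$ gives $\mathbb P(J>B)\le1-\alpha$. By the Markov property,

$$\mathbb E[J]\le\Delta,\qquad\mathbb E[(J-B)^+]\le\Delta(1-\alpha).\tag{8}$$

Fix $\lambda\ge0$, put $\kappa=\lambda/(1-\alpha)$, and define

$$G(x,s)=\inf_\mu\mathbb E_x\big[\tilde D^\mu+\kappa(D^\mu-s)^+\big].$$

Then $g(\nu,\lambda)=G(x^0,\nu)+\lambda(\nu-\beta)$. The function $G$ is nonincreasing and $\kappa$-Lipschitz in $s$.

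Fix $\nu^-<\nu^+$. Let $\ell$ be the affine function that agrees with $G(x^0,\cdot)$ at these two points, and denote its slope by $-\sigma$, where $0\le\sigma\le\kappa$. Let $Q$ be the risk-neutral optimal value function for the cost $\tilde C+\sigma C$. Travelling to a state and then acting optimally shows that $\mathrm{sp}(Q)\le(1+\sigma)\Delta$. Put

$$Z(x,s)=G(x,s)+\sigma s-Q(x),\qquad z=Z(x^0,\nu^-)=Z(x^0,\nu^+).$$

Thus $\ell(\nu)=Q(x^0)+z-\sigma\nu$.

**Step 1 (Two barrier paths).** Write $s'=(s-C)/\gamma$. Conditioning on the first transition shows that some action satisfies $G(x,s)\ge\mathbb E[\tilde C+\gamma G(x',s')]$. For that action,

$$Z(x,s)\ge\mathbb E[\tilde C+\sigma C+\gamma Q(x')]-Q(x)+\gamma\mathbb E[Z(x',s')]\ge\gamma\mathbb E[Z(x',s')].$$

Hence some transition has $\gamma Z(x',s')\le Z(x,s)$. Iterating from $(x^0,\nu^\pm)$ gives deterministic states $x_k^\pm$ and budgets $r_k^\pm=\nu^\pm-\sum_{j<k}\gamma^jc_j^\pm$, with $c_j^\pm\in[0,1]$, such that

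$$\gamma^kZ(x_k^\pm,\gamma^{-k}r_k^\pm)\le z\qquad\text{for all }k.\tag{9}$$

Let $k\to\infty$. Since the losses are bounded, we obtain $\chi(r_\infty^\pm)\le z$ for the convex function $\chi(r)=\kappa(-r)^++\sigma r$.

**Step 2 (A policy between the barriers).** Let $\nu\in(\nu^-,\nu^+)$. Follow a stationary policy that is optimal for $Q$. Let $r_k=\nu-\sum_{j<k}\gamma^jC_j$, and let $S$ be the first time at which $r_k\notin(r_k^-,r_k^+)$.

If $S<\infty$, then $|r_S-r_S^\pm|\le1$ for one choice of sign. In that case, travel to $y=x_S^\pm$ and start an $\epsilon$-optimal policy for $G(y,s)$, where $s=\gamma^{-S}r_S^\pm$. Define

$$\Xi=\tilde D+\kappa(D-\nu-B-1)^++\sigma\nu,\qquad A=\sum_{j<S}\gamma^j(\tilde C_j+\sigma C_j).$$

If $S=\infty$, then $r_\infty\in[r_\infty^-,r_\infty^+]$, so $\Xi\le A+\chi(r_\infty)\le A+z$.

If $S<\infty$, let $D'$ and $\tilde D'$ be the losses counted from the arrival at $y$. The costs are nonnegative, so

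$$\tilde D\le\sum_{j<S}\gamma^j\tilde C_j+J+\gamma^S\tilde D',\qquad(D-\nu-B-1)^+\le\gamma^S(D'-s)^++(J-B)^+.$$

Using (8), then (9) and the span bound, the conditional mean of $\Xi$ at time $S$ is at most

$$A+\sigma r_S+\gamma^SG(y,s)+(1+\lambda)\Delta+\epsilon\ \le\ A+\gamma^SQ(x_S)+z+\sigma(1+\Delta)+(2+\lambda)\Delta+\epsilon.$$

By optional stopping, $\mathbb E[A+\gamma^SQ(x_S)]=Q(x^0)$, with the second term read as zero when $S=\infty$. Letting $\epsilon\to0$ gives

$$G(x^0,\nu+B+1)\le\ell(\nu-1-\Delta)+(2+\lambda)\Delta.\tag{10}$$

**Step 3 (Convexity).** Let $\bar\nu=p\nu^-+(1-p)\nu^+$ and $b=B+\Delta+2$. We claim that $G(x^0,\bar\nu+b)\le\ell(\bar\nu)+(2+\lambda)\Delta$. If $\bar\nu+1+\Delta<\nu^+$, this is (10). Otherwise, monotonicity gives $G(x^0,\bar\nu+b)\le G(x^0,\nu^+)\le\ell(\bar\nu)$.

Since $2\Delta\le b+\Delta\le K'-2\Delta$, it follows that

$$g(\bar\nu+b,\lambda)\le p\,g(\nu^-,\lambda)+(1-p)\,g(\nu^+,\lambda)+(1+\lambda)(K'-2\Delta).\tag{11}$$

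By monotonicity of $G$, this also holds when $\nu^-=\nu^+$. The shift $b$ does not depend on $\lambda$.

**Step 4 (Duality).** We may assume that $d=\mathrm{DUAL}(\beta)$ is finite. By Lemma 8, a convex combination of pairs $(V^\mu,\mathrm{CVaR}_\alpha(D^\mu))$ is at most $(d+\Delta,\beta+\Delta)$. Two policies suffice: by Carathéodory's theorem the point lies in a triangle, and it can be moved in the direction $(-1,-1)$ to an edge.

Apply (11) to the VaR values of these two policies. For a single value $\nu^*=\bar\nu+b$ and all $\lambda\ge0$, we get

$$\inf_\mu\big\{V^\mu+\lambda H_\alpha(D^\mu,\nu^*)\big\}\le(d+K'-\Delta)+\lambda(\beta+K'-\Delta).$$

The pairs $(V^\mu,H_\alpha(D^\mu,\nu^*))$ form a convex set, because both coordinates are expectations. A second application of Lemma 8 gives a policy with $V^\mu\le d+K'$ and $\mathrm{CVaR}_\alpha(D^\mu)\le H_\alpha(D^\mu,\nu^*)\le\beta+K'$. The upper bound in the theorem is weak duality. ∎

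## C Details of the Examples

### C.1 Stationary Policies

Fix $\alpha$ and let $\gamma\to1$. Let $k_\alpha>0$ be the CVaR of a standard normal variable, and put $S=k_\alpha/(2\sqrt{1-\gamma^2})=\Theta(\sqrt T)$. The risky action costs $0$ or $1$ with equal probability. The safe action costs $\frac12+\frac S{2T}$.

We use Esseen's theorem [8] in the following form. For a sum of independent centered variables bounded by one, the Wasserstein-1 distance to the normal law of the same variance is at most an absolute constant. By (1), CVaR is $1/(1-\alpha)$-Lipschitz in this distance. The stationary policy that takes the risky action with probability $q$ therefore has, uniformly in $q$,

$$V=\frac T2+\frac{(1-q)S}2,\qquad\mathrm{CVaR}_\alpha=\frac T2+S\Big(1-\frac{(1-\sqrt q)^2}2\Big)+O(1).$$

Let $\beta=T/2+3S/4+O(1)$ be the average of the CVaR values at $q=0$ and $q=1$. Averaging their Lagrangians shows that the stationary dual value is at most $T/2+S/4$. A stationary policy with CVaR at most $\beta+S/8$ has $q\le1/4+o(1)$, so its mean is at least $T/2+3S/8-o(S)$. The gap is at least $S/8-o(S)$.

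By contrast, playing safe until $\gamma^k\le1/2$ and risky afterwards gives mean $T/2+S/4+O(1)$ and CVaR $\beta+O(1)$.

For the width of the frontier, consider any policy with mean $T/2+\theta S/2$. Its expected discounted number of safe steps is $\theta T$. Using the same coins, its loss is within $\theta S/2+\sqrt{\theta T}/2$ in $L^1$ of the always-risky loss. Lowering the CVaR by $S/4$ therefore costs $\Omega(S)$ in the mean.

### C.2 Sharpness

Write $\tau=2n+1$ with $n\ge3$, and $\Lambda=\log\frac1{1-\alpha}$. The only decision is made at $x^0$, at no cost. The first action leads to a state with cost one, which is left with probability $1/n$ per step. The second leads through a chain of $2n$ states with cost one. Both routes end in the same cost-free absorbing state. Absorption within $\tau$ steps has probability at least $1-e^{-2}$ from every state, so (A) holds.

First take $\gamma=1$. The two losses are $\lceil\ell\mathbf e\rceil$, which has mean $n$, and the constant $2n$. Here $\ell=-1/\log(1-1/n)\ge n-1\ge\tau/4$. Their average mean is $3n/2$, and their average CVaR is at most $\ell(1+\Lambda)/2+2\ell$.

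A policy with mean at most $3n/2+n/4$ takes the first action with probability at least $1/4$. Its VaR, and hence its CVaR, is then at least $\ell(\Lambda-\log4)$. This exceeds the average CVaR by at least $\ell(\Lambda/2-4)\ge\tau\Lambda/16$. Also $n/4\ge\tau/10$.

As $\gamma\to1$, the losses converge in $L^1$ uniformly over policies. So for $\gamma$ close to one, no policy has both a mean at most $\tau/20$ above the average mean and a CVaR at most $\tau\Lambda/20$ above the average CVaR. Take $\beta$ to be the average CVaR. Then $\mathrm{DUAL}(\beta)$ is at most the average mean, and the claim follows.

### C.3 No Discounting

Use the risky action of C.1 and a safe action of cost $\frac12+c/\sqrt N$, for a small constant $c>0$. The average of the always-risky and always-safe losses is

$$\bar D=N/2+c\sqrt N/2+\bar M,$$

where $\bar M$ is centered and $\|\bar M\|_2=\sqrt N/4$. A policy that takes $N_s$ safe steps has loss $D=N/2+cN_s/\sqrt N+M$, where $M$ is a sum of martingale differences and $\|M\|_2^2=\mathbb E[N-N_s]/4$.

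Suppose that $\mathbb E[(D-\bar D)^+]=o(\sqrt N)$ under some coupling. Comparing means gives $\mathbb E[N_s]\le N/2+o(N)$, so

$$\|M-\bar M\|_2\ge\big(8^{-1/2}-1/4-o(1)\big)\sqrt N.$$

On the other hand, $\mathbb E[D-\bar D]\ge-c\sqrt N/2$. Hence $\|D-\bar D\|_1\le(c/2+o(1))\sqrt N$ and $\|M-\bar M\|_1\le(c+o(1))\sqrt N$. Azuma's inequality gives $\|M\|_4+\|\bar M\|_4=O(\sqrt N)$, with an absolute constant. By Hölder's inequality,

$$\|M-\bar M\|_2\le\|M-\bar M\|_1^{1/3}\|M-\bar M\|_4^{2/3}=O(c^{1/3}\sqrt N).$$

This contradicts the lower bound when $c$ is small enough.
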